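# Constant-Step DP-SGD with Conservative Clipping Needs $d^{3/2}/\varepsilon$ Samples for ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (NeurIPS 2024) gave dimension-free risk bounds for differentially private ReLU regression using DP-GLMtron, which drops the derivative of the ReLU from the gradient. We show that such bounds cannot be extended to the true gradient. We consider DP-SGD started at zero, with a constant step size at most one, a clipping threshold at least one, the usual noise calibration, and polynomially many steps. For $N$ samples and $\log^5N\le d\le(N\varepsilon)^{2/3}$, we construct one distribution on which, for every such configuration, all iterates have excess risk $\widetilde\Omega(d^{3/2}/(N\varepsilon))$ with probability 0.99. Its labels are noiseless, and its features are bounded and symmetric with a logarithmic fourth-moment constant. In particular, for $d\gg N$ and constant $\varepsilon$, the risk of DP-SGD can remain $1/\mathrm{polylog}(N)$ while full-batch DP-GLMtron attains $\widetilde O(N^{-2/3})$. The loss has no spurious local minimum. Instead, the privacy noise itself keeps the neuron inactive on part of the data. Finally, we show that $\widetilde O(d^{3/2}/\varepsilon)$ samples suffice for DP-SGD on this class of distributions, so the sample threshold is tight up to logarithmic factors.

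## 1 Introduction

Differential privacy (DP) [9] is the standard way to limit what a trained model reveals about an individual, and DP-SGD [1] is the standard way to train under this constraint. DP-SGD adds noise to every coordinate, so its error might be expected to grow with the dimension. For unconstrained convex generalized linear models it does not [13, 20], because noise in low-variance directions barely changes the predictions.

ReLU regression is the simplest non-convex model in which to ask whether this persists. Ding et al. [7] studied it in the overparameterized regime, assuming symmetric features and a fourth-moment condition. Their bounds depend on effective dimensions rather than on $d$. Their algorithms, however, use the GLMtron direction [14], which omits the factor $\mathbb 1[\mathbf x^\top\mathbf w>0]$ from the gradient. They motivate this choice by experiments in which DP-SGD stalls, and their lower bound concerns DP-GLMtron alone.

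This leaves open whether their results can be improved to cover DP-SGD. Without privacy, SGD is known to fail on symmetric Bernoulli features [22], but that failure disappears when suitable Gaussian noise is added (Remark 5). One might therefore expect privacy noise to make the two updates comparable.

We show that it does not. The paper makes three contributions, summarized in Table 1.

**1)** We prove a lower bound of $\widetilde\Omega(d^{3/2}/(N\varepsilon))$ for DP-SGD when $\log^5N\le d\le(N\varepsilon)^{2/3}$. It assumes zero initialization, a constant step size at most one, a clipping threshold at least one, and at most $N^{10}$ steps. One distribution serves for all batch sizes, for one or many passes, and for all noise multipliers at least as large as the usual calibration and at least one. The bound holds for all iterates simultaneously.

**2)** We separate the two updates. On the same distribution, full-batch DP-GLMtron has risk smaller by a factor $\widetilde\Omega(d)$. Under the above conditions, DP-SGD therefore has no dimension-free polynomial rate. For eigenvalues $\lambda_i=\widetilde O(i^{-r})$ we give an instance where its rate exponent is at most $\frac{2r-2}{2r+1}$, against $\frac{2r}{2r+1}$ for DP-GLMtron.

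**3)** We show that the threshold $d^{3/2}/\varepsilon$ is tight up to logarithmic factors for our class of noiseless distributions. We also show that the clipping condition is necessary: with a very small clipping threshold, the sample requirement drops to $\widetilde O(d+\sqrt d/\varepsilon)$.

The construction and all proofs are in the appendices.

Table 1: Excess risk on the class of Definition 3.2, with $\alpha=O(\log N)$, $\delta=N^{-2}$ and $\log^5N\le d\le(N\varepsilon)^{2/3}$. Upper bounds use full batches. The lower bound covers every configuration in Definition 3.3.

| Method | Clipping threshold | Upper bound | Lower bound |
|---|---|---|---|
| DP-GLMtron | $\gamma=1$ | $\widetilde O\big(\frac{\sqrt d}{N\varepsilon}\big)$ | – |
| DP-SGD | $\gamma\ge1$ | $\widetilde O\big((\frac{d^{3/2}}{N\varepsilon})^{1/2}\big)$ | $\widetilde\Omega\big(\frac{d^{3/2}}{N\varepsilon}\big)$ |
| DP-SGD | $\gamma=\widetilde\Theta((N\varepsilon)^{-2})$ | $\widetilde O\big(\frac{d}{N^2\varepsilon^2}\big)$ | – |

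## 2 Related Work

**Private ReLU Regression** Shen et al. [19] obtained dimension-free rates for bounded features, and Ding et al. [7] gave spectrum-dependent bounds for GLMtron updates. A later paper [8] proves a minimax lower bound by a tracing attack. A minimax bound applies to all private algorithms and so cannot distinguish the two updates. Nishikawa et al. [17] give a dimension-dependent lower bound for DP-SGD in linear regression, which measures the error contributed directly by the noise. Xu and Chen [23] study how DP-SGD harms feature learning in two-layer networks. We know of no earlier lower bound that separates SGD from GLMtron in the presence of privacy noise.

**Learning a Single Neuron** The closest results are non-private. Wu et al. [22] show that SGD has constant expected risk on noiseless symmetric Bernoulli data, where GLMtron succeeds. Yehudai and Shamir [24] show failure from random initialization for asymmetric features. Both concern updates without added noise. Our upper bounds use the descent argument of [14, 10, 24] and the small-ball method [16].

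**Noise and Saddle Points** Added noise lets gradient methods leave strict saddles of smooth losses [11]. SGD can be attracted to saddles at which its sampling noise vanishes [5, 25], whereas our noise is isotropic and never vanishes. The idea that fluctuations in some directions exert a force on others is familiar from free-energy barriers in tensor PCA [2] and from entropic trapping [15]. Our construction realizes this effect in a single well-specified neuron.

## 3 Preliminaries

**Notations**: Vectors and matrices are in boldface, and $\|\mathbf v\|_{\mathbf H}^2=\mathbf v^\top\mathbf H\mathbf v$. We write $\mathbf H=\mathbb E[\mathbf x\mathbf x^\top]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ also hide powers of $\log N$ and $\log(1/\delta)$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

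**Definition 3.1** (Differential Privacy [9]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in E)\le e^\varepsilon\mathbb P(\mathcal A(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one example.

**Definition 3.2** (Distribution Class). For $\alpha\ge1$, the class $\mathcal P(d,\alpha)$ consists of the distributions of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ such that:

- $\|\mathbf x\|_2\le1$, and $\mathbf x$ has the same law as $-\mathbf x$;
- $\mathbb E(\mathbf v^\top\mathbf x)^4\le\alpha\|\mathbf v\|_{\mathbf H}^4$ for all $\mathbf v$;
- $y=\mathrm{ReLU}(\mathbf x^\top\mathbf w_*)$ for some $\|\mathbf w_*\|_2\le1$.

The excess risk is $\mathcal E(\mathbf w)=\frac12\mathbb E(\mathrm{ReLU}(\mathbf x^\top\mathbf w)-y)^2$. As in [22], symmetry and the identity $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$ give
$$\tfrac18\|\mathbf w-\mathbf w_*\|_{\mathbf H}^2\le\mathcal E(\mathbf w)\le\tfrac12\|\mathbf w-\mathbf w_*\|_{\mathbf H}^2.\tag{1}$$

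**Remark 1.** These distributions are well specified and satisfy Assumption 3.6 of [7]. By Cauchy–Schwarz they also satisfy Assumption 3.4(A) there. The risk has no spurious local minimum. Indeed, along the segment from $\mathbf w$ to $\mathbf w_*$ no example's loss increases, and the combined loss of $\pm\mathbf x$ strictly decreases whenever $\mathbf x^\top(\mathbf w-\mathbf w_*)\ne0$.

Given $N$ i.i.d. examples, both algorithms start at $\mathbf w_0=\mathbf 0$ and take $T$ steps of the form
$$\mathbf w_{t+1}=\mathbf w_t-\frac\eta b\Big(\sum_{(\mathbf x,y)\in S_t}\mathrm{clip}_\gamma\big(\boldsymbol l(\mathbf w_t;\mathbf x,y)\big)+f\gamma\,\mathbf g_t\Big).\tag{2}$$
Here $\mathbf g_t\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent, $\mathrm{clip}_\gamma(\mathbf v)=\mathbf v\min\{1,\gamma/\|\mathbf v\|_2\}$, and
$$\begin{aligned}\text{DP-SGD:}\quad&\boldsymbol l=(\mathrm{ReLU}(\mathbf x^\top\mathbf w)-y)\,\mathbf x\,\mathbb 1[\mathbf x^\top\mathbf w>0],\\ \text{DP-GLMtron:}\quad&\boldsymbol l=(\mathrm{ReLU}(\mathbf x^\top\mathbf w)-y)\,\mathbf x.\end{aligned}$$
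The batches $S_t$ have size $b$ and are chosen without looking at the data. They are either disjoint (*one pass*) or independent uniformly random subsets of the dataset (*multi-pass*, which includes $b=N$).

**Definition 3.3** (Admissible Configuration). A choice of batching scheme and parameters is *admissible* if
$$0<\eta\le1,\qquad\gamma\ge1,\qquad T\le N^{10},\qquad f\ge\max\Big\{1,\frac{b\sqrt T}{N\varepsilon}\Big\}.$$

**Remark 2.** The term $b\sqrt T/(N\varepsilon)$ is the calibration of [1] without its constant and logarithmic factors. For $b=1$ and $T=N$ it is likewise that of [7, Theorem 4.1]. In [7] the threshold is chosen adaptively so that no gradient is clipped. Since $\|\mathbf x\|_2,|y|\le1$, the condition $\gamma\ge1$ is the fixed-threshold analogue, and we call it *conservative clipping*.

## 4 Lower Bound for DP-SGD

Before stating the bound, we explain the mechanism, ignoring logarithmic factors and taking $d\asymp(N\varepsilon)^{2/3}$. Call an example *active* if $\mathbf x^\top\mathbf w>0$. For symmetric features, the expected unclipped GLMtron update is affine in $\mathbf w$, so noise in the iterate causes no bias. DP-SGD discards inactive examples, so noise in the iterate changes its mean update.

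Take $k$ coordinates of variance about $1/k$, and suppose that the noise level $\sqrt\eta f\gamma/b$ is also about $1/k$. By time $\eta t\approx k$, enough noise has accumulated in these coordinates to deactivate a constant fraction of their positively labelled examples. One weight $u$ then stalls below its target. Before that time, $u$ is also below its target, because it has not yet had time to converge.

A second feature depends on $u$ and therefore keeps a nonzero residual. It is negatively correlated with a third feature, so its gradient holds the third feature inactive. We arrange for this force to exceed the fluctuations along the third feature. The label of that feature is then never learned.

Logarithmically many values of $k$ cover the noise levels down to $1/d$. Below that level, the calibration allows only $\eta T\le(N\varepsilon/d)^2$. This is less than the time $d$ that the slowest weight needs, unless $N\varepsilon\ge d^{3/2}$.

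**Theorem 4.1** (Utility Lower Bound). *There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$ and $\log^5N\le d\le(N\varepsilon)^{2/3}$, and put*
$$\mathcal E_*=\frac{c}{\log^{14}N}\cdot\frac{d^{3/2}}{N\varepsilon}.$$
*There is a distribution in $\mathcal P(d,O(\log N))$ on which every admissible configuration of DP-SGD satisfies the following.*

1. *With probability at least $0.99$, $\ \min_{t\le T}\mathcal E(\mathbf w_t)\ge\mathcal E_*$.*
2. *If $\eta(f\gamma/b)^2\le\mathcal E_*$, then with probability at least $0.99$ every convex combination of the iterates has excess risk at least $\mathcal E_*$.*
3. *If the run makes one pass and clipping is omitted from (2), then every fixed convex combination $\overline{\mathbf w}$ of the iterates has $\mathbb E\,\mathcal E(\overline{\mathbf w})\ge\mathcal E_*$.*

**Remark 3.** Part 1 rules out early stopping and selection of the best iterate. Part 3 corresponds to the protocol analyzed in [7]: one pass, inactive clipping and averaging. The hard distribution has $\alpha\operatorname{tr}(\mathbf H)\ge1$, so the step sizes allowed in [7] satisfy $\eta\le1$. It also has $\|\mathbf x\|_2^2\le O(\log N)\lambda_1$, so their tail bounds hold up to a logarithmic factor.

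**Consequences for High Dimension and Eigenvalue Decay** Coordinates on which the features vanish do not affect predictions. The hard distribution can therefore be embedded in any larger space, and its dimension can be chosen to fit a prescribed decay.

**Corollary 4.2.** *Fix $r>1$. Let $N$ be sufficiently large, $N\varepsilon\ge N^{1/10}$, $\delta=N^{-2}$ and $d\ge(N\varepsilon)^{2/3}$. Each statement below holds for some distribution in $\mathcal P(d,O(\log N))$. The lower bounds hold with probability $0.99$ for all iterates of any admissible DP-SGD. The upper bounds hold with probability $0.9$ for a random iterate of an admissible, $(\varepsilon,\delta)$-DP, full-batch DP-GLMtron.*

1. *DP-SGD has excess risk $\Omega(\log^{-14}N)$, while DP-GLMtron has $\widetilde O((N\varepsilon)^{-2/3})$.*
2. *The eigenvalues satisfy $\lambda_i=\widetilde O(i^{-r})$, and DP-SGD has excess risk $\widetilde\Omega\big((N\varepsilon)^{-\frac{2r-2}{2r+1}}\big)$, while DP-GLMtron has $\widetilde O\big((N\varepsilon)^{-\frac{2r}{2r+1}}\big)$.*

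## 5 Tightness of the Lower Bound

We now ask whether a different instance could force a larger sample size, and whether conservative clipping is needed. In this section we set
$$b=N,\qquad f=\frac{4\sqrt{T\log(1/\delta)}}{\varepsilon},\qquad n=\frac{N\varepsilon}{4\sqrt{\log(1/\delta)}},$$
and output a uniformly random iterate $\widehat{\mathbf w}$ among $\mathbf w_1,\dots,\mathbf w_T$.

**Theorem 5.1** (Privacy Guarantee). *With these parameters, both algorithms are $(\varepsilon,\delta)$-DP for all $\eta,\gamma>0$.*

**Theorem 5.2** (Utility Guarantee). *Let the distribution belong to $\mathcal P(d,\alpha)$. Assume $n\ge\alpha\sqrt d$ and $N\ge C_0\alpha^2d$, where $C_0$ is a sufficiently large absolute constant. Each of the following holds with probability at least $0.9$.*

1. *DP-GLMtron with $\eta=\gamma=1$ and $T=\lceil n/\sqrt d\rceil$ has $\mathcal E(\widehat{\mathbf w})\lesssim\alpha\sqrt d/n$.*
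2. *DP-SGD with the same parameters has $\mathcal E(\widehat{\mathbf w})\lesssim\alpha^2(d^{3/2}/n)^{1/2}$.*
3. *DP-SGD with $T=\lceil n^2/d\rceil$, $\gamma=n^{-2}$ and $\eta=1/(\gamma\sqrt T)$ has $\mathcal E(\widehat{\mathbf w})\lesssim\alpha^2d/n^2$.*

**Remark 4.** The configuration in parts 1 and 2 is admissible. For $\alpha=O(\log N)$, part 2 reaches any inverse-polylogarithmic risk from $\widetilde O(d^{3/2}/\varepsilon)$ samples. Together with Corollary 4.2, this determines the exponent $3/2$.

**Remark 5.** Part 2 shows that DP-SGD is consistent on any fixed finite-dimensional noiseless symmetric Bernoulli distribution. Such examples, used in [22] and in Figure 1 of [7], therefore cannot show that DP-SGD fails under every tuning.

**Remark 6.** Part 3 shows that aggressive clipping gains a polynomial factor in sample size on this class. For comparison, in well-conditioned linear regression with label noise, Bombari et al. [3] use it to remove logarithmic factors. Part 3 relies on noiseless labels, and small thresholds can bias the solution in general [6, 20].

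## 6 Conclusions

The dimension-free behavior studied in [7] depends on omitting the derivative of the ReLU. With a constant step size and conservative clipping, restoring the derivative introduces a worst-case sample requirement of order $d^{3/2}/\varepsilon$, up to logarithmic factors. This happens even for bounded symmetric features and noiseless labels. Noise in low-variance directions adds little error directly, but it can determine which examples contribute a gradient.

## Limitations

The lower bound concerns the update (2). It does not cover varying step sizes, adaptive thresholds, momentum, projection, tree aggregation or nonzero initialization. At large noise levels, averaged iterates are covered only in the setting of Theorem 4.1(3). Above the sample threshold, the upper and lower rates for DP-SGD differ by a square root. The result is asymptotic, and its constants and logarithmic powers are not optimized.

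## A Hard Distribution

In Appendices A–C, $L=\log N$. Asymptotic notation refers to $N\to\infty$ and is uniform in all other parameters. Let $k_-$ be the smallest power of two that is at least $L^4$, and let $k_+$ be the largest power of two that is at most $d/2000$. For large $N$ we have $k_-\le k_+$. Put
$$\rho=\frac{k_+^{3/2}}{N\varepsilon}\le1,\qquad\Delta=\frac{\sqrt\rho}{L^2},\qquad\Delta_0=\frac{\sqrt\rho}{L^4},\qquad\kappa=L^{-2},\qquad\omega=10^{-4}.$$

The feature distribution is the uniform mixture of the $m\asymp L$ components listed below. Each component is uniform on its support. Components are grouped into blocks, which lie in mutually orthogonal subspaces. Let $\nu=(2m)^{-1/2}$.

**Trap blocks.** For each power of two $k\in[k_-,k_+]$, take 500 blocks of size $k$. Each has an orthonormal basis $\mathbf a,\mathbf a',\mathbf e_1,\dots,\mathbf e_k$. With $\mu=\sqrt{\rho/k}\le\Delta$, define
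$$\mathbf v_1=\mathbf a,\qquad\mathbf v_2=\mathbf a'-10\Delta\mathbf a,\qquad\mathbf v_3=\mu\big(\mathbf e_1+\omega\mathbf v_2-\omega\mathbf a/\Delta\big).$$
The block has four components: the three pairs $\{\pm\kappa\mathbf v_j\}$ and the cube $\{\kappa\mu\sum_i\xi_i\mathbf e_i:\boldsymbol\xi\in\{\pm1\}^k\}$. On this block, $\mathbf w_*$ equals
$$\nu\big(\Delta\mathbf a+(1+10\Delta^2)\mathbf a'+\mathbf e_1\big).$$

**Probe blocks.** Take $\lceil20L\rceil$ one-dimensional blocks, which will handle large noise. Each has a unit vector $\mathbf a$, the component $\{\pm\kappa\mathbf a\}$, and target $\nu\Delta_0\mathbf a$.

**Scale block.** One further unit vector $\mathbf e$ carries the component $\{\pm\mathbf e\}$ and the target $\mathbf e/2$. It ensures $\lambda_1\ge1/m$, as used in Remark 3.

**Lemma A.1.** *This distribution belongs to $\mathcal P(d,3m)$, and $\lambda_i\le\rho/i$ for all $i>2m$.*

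**Proof.** The blocks use at most $1500k_++\lceil20L\rceil+1\le d$ dimensions. The features are symmetric and have norm at most one, and $\|\mathbf w_*\|_2^2\le m\nu^2+1/4\le1$. A linear form $X$ satisfies $\mathbb E_jX^4\le3(\mathbb E_jX^2)^2$ in each component $j$. Hence
$$\mathbb EX^4\le\frac3m\sum_j(\mathbb E_jX^2)^2\le3m(\mathbb EX^2)^2.$$

The two-point components contribute a matrix of rank at most $m$ to $\mathbf H$. The cubes contribute eigenvalues $\kappa^2\rho/(mk)$ with multiplicity $500k$, and the $i$-th largest of these is at most $1000\kappa^2\rho/(mi)\le\rho/(2i)$. Weyl's inequality finishes the proof. $\square$

**Rescaling.** In Appendices B and C, iterates and targets are divided by $\nu$. Define
$$s=\frac{\eta f\gamma}{b\nu},\qquad h=\frac{\eta\kappa^2}{2m},\qquad\theta=\frac{s^2}h,\qquad\theta_k=\frac{10^4\rho}{k^2}.$$
After changing the sign of $\mathbf g_t$, each step adds the noise $s\mathbf g_t$.

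An *atom* is a support point of a two-point component in a trap or probe block. Its *weight* at step $t$ is $\eta\kappa^2/b$ times its number of occurrences in $S_t$. The weights at one step sum to at most $\kappa^2$. Each example lies in a single block, so the blocks evolve separately once the batches are given.

Suppose that a rescaled vector misses the target by at least $\Delta_0/4$ along the direction $\mathbf a$ of some trap or probe block. Since $\mathbf H\succeq(\kappa^2/m)\mathbf a\mathbf a^\top$, inequality (1) shows that its excess risk is at least
$$\frac{\kappa^2\nu^2\Delta_0^2}{128m}\ge2\mathcal E_*.\tag{3}$$
Here we used that the left side is of order $\rho/L^{14}$, and we took $c$ small enough.

## B Supporting Lemmas

Let $Q$ be the population feature distribution in the one-pass case and the empirical one in the multi-pass case. In the latter case we condition on the dataset. The batches are then i.i.d., and a uniformly chosen element of a batch has law $Q$. For a trap block, define
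$$\widetilde{\mathbb E}\,\phi(\boldsymbol\xi)=2m\sum_{\boldsymbol\xi}Q(\kappa\mu\boldsymbol\xi)\,\phi(\boldsymbol\xi),\qquad G(\mathbf u)=\mathbb P(\boldsymbol\xi^\top\mathbf u>0\mid\xi_1=1),$$
where the probability is over uniform $\boldsymbol\xi\in\{\pm1\}^k$. Let $s_0=\eta/(bL^2)$. Since $f\gamma\ge1$, we have $s_0\le\min\{s,1\}/L^2$.

**Lemma B.1** (Sampling). *With probability $1-o(1)$, the following hold.*

*(a) Every atom has $Q$-mass $(1+o(1))/(2m)$.*

*(b) Uniformly over trap blocks and $\mathbf u\in\mathbb R^k$,*
$$\big\|\widetilde{\mathbb E}[\mathrm{ReLU}(\boldsymbol\xi^\top\mathbf u)\boldsymbol\xi]-\mathbf u\big\|_2\le o(1)\|\mathbf u\|_2,\qquad\widetilde{\mathbb E}\,\mathbb 1[\xi_1=1,\boldsymbol\xi^\top\mathbf u>0]=G(\mathbf u)+o(1).$$
*Consequently, $\widetilde{\mathbb E}(\boldsymbol\xi^\top\mathbf u)^2\le3\|\mathbf u\|_2^2$ and $\widetilde{\mathbb E}1\le3$.*

*(c) The total weight of any atom over any interval $I$ of steps lies in $[0.9h|I|-s_0,\ 1.1h|I|+s_0]$.*

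**Proof.** For the population distribution, (a) and the first two statements of (b) hold without error. For the empirical distribution, (a) follows from Hoeffding's inequality.

Fix unit vectors $\mathbf u,\mathbf v$. Consider the variable that equals $\mathrm{ReLU}(\boldsymbol\xi^\top\mathbf u)\boldsymbol\xi^\top\mathbf v$ on the cube and zero elsewhere. It has mean $\mathbf u^\top\mathbf v/(2m)$ and sub-exponential norm $O(1)$. By Bernstein's inequality, its empirical mean deviates by more than $1/(mL)$ with probability $e^{-\Omega(N/L^4)}$.

This variable is $k$-Lipschitz in each of $\mathbf u,\mathbf v$. A $1/N$-net of the sphere has $e^{O(kL)}$ points, and $k\le N^{2/3}$. A union bound therefore gives the first statement of (b). The second follows from the VC inequality for halfspaces [21], with error $O(m\sqrt{k/N})=o(1)$. Applying the first statement to $\pm\mathbf u$ gives the second-moment bound, and taking $\mathbf u=\mathbf e_1$ gives $\widetilde{\mathbb E}1\le3$.

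For (c), the number of occurrences of an atom in $I$ is binomial or a sum of independent hypergeometric variables. Both obey the binomial Chernoff bounds [12]. The count differs from its mean by more than $5\%$ of the mean plus $L^2$ with probability $e^{-\Omega(L^2)}$. There are $O(LN^{20})$ pairs of an atom and an interval. $\square$

**Lemma B.2** (Pinelis [18, Theorem 3.4], Bernstein form). *Let $\mathbf d_i$ be martingale differences in a Euclidean space. Suppose that, almost surely, $\|\mathbf d_i\|_2\le B$ and $\sum_i\mathbb E[\|\mathbf d_i\|_2^2\mid\text{past}]\le V$. Then*
$$\mathbb P\Big(\Big\|\sum_i\mathbf d_i\Big\|_2\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Bx/3}\Big).$$

## C Proof of the Lower Bound

### C.1 Small and Moderate Noise

**Lemma C.1.** *Let $k$ be one of the block sizes and put $\tau=h\mu^2$. Suppose that $\theta\le\theta_k$, and that either $\theta\ge\theta_k/4$ or $\tau T\le1/4$. With probability at least $0.995$, some trap block of size $k$ has $\langle\mathbf w_t,\mathbf a\rangle\le\Delta/2$ for all $t\le T$. This also holds if clipping is omitted.*

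**Proof.** We derive the dynamics in a block, specify the random events we need, and then argue deterministically.

**Dynamics.** Let $\mathbf u=(\langle\mathbf w,\mathbf e_i\rangle)_{i\le k}$, with first coordinate $u$. Put
$$p=-\langle\mathbf w,\mathbf v_1\rangle,\qquad z=\langle\mathbf w,\mathbf v_2\rangle,\qquad q=\langle\mathbf w,\mathbf v_3\rangle/\mu=u+\omega z+\omega p/\Delta.$$
At the target, $p=-\Delta$ and $z=q=u=1$. We will show that the iterates stay in the region
$$-\frac\Delta2\le p\le21\Delta,\qquad-\frac1{10}\le z\le1+P,\qquad-\frac\omega{100}\le u\le0.97,\qquad\|\mathbf u\|_2\le120,\tag{4}$$
where $P=\omega\mu^2(10\Delta+1/\Delta)$. This implies the lemma. In this region every gradient in the block has norm $O(\kappa^2)$, so none is clipped.

Let $h_j^\pm$ be the weight of $\pm\kappa\mathbf v_j$, with the time index suppressed. The atoms add $R_1\mathbf v_1+R_2\mathbf v_2+\mu R_3\mathbf v_3$ to the iterate, where
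$$R_1=\begin{cases}h_1^+(\Delta+p),&p<0\\h_1^-p,&p\ge0\end{cases}\qquad R_2=\begin{cases}h_2^+(1-z),&z>0\\h_2^-|z|,&z\le0\end{cases}\qquad R_3=\begin{cases}h_3^+(1-q),&q>0\\h_3^-|q|,&q\le0.\end{cases}$$
The cube is orthogonal to $\mathbf v_1$ and $\mathbf v_2$. With $\beta=1+100\Delta^2$ and $P'=\omega\mu^2(\beta+10)$, we obtain
$$\begin{aligned}p_{t+1}&=p_t-R_1+10\Delta R_2+PR_3+\zeta_t,\\z_{t+1}&=z_t-10\Delta R_1+\beta R_2+P'R_3+\zeta'_t.\end{aligned}\tag{5}$$
Here $\zeta_t=-s\langle\mathbf g_t,\mathbf v_1\rangle$ and $\zeta_t'=s\langle\mathbf g_t,\mathbf v_2\rangle$. Since $\mu\le\Delta=o(1)$ and $P\ge\omega L^2\sqrt\rho/k$,
$$P\le2\omega\Delta,\qquad P'=o(P),\qquad s\le\sqrt\theta=O(P/L^2).\tag{6}$$
In the region (4), we have $-\omega\le q\le0.98$ and
$$0\le R_1\le21\Delta(h_1^++h_1^-),\qquad-Ph_2^+\le R_2\le h_2^++\tfrac1{10}h_2^-,\qquad0\le R_3\le h_3^++h_3^-.\tag{7}$$

Splitting the gradient step for $\mathbf u$ into its conditional mean and a centered part $\mathbf M_t$ gives
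$$\mathbf u_{t+1}=(1-\tau)\mathbf u_t+\tau\boldsymbol\Phi_t+\mathbf M_t+s\mathbf g_t,\tag{8}$$
where $\mathbf g_t$ is restricted to these $k$ coordinates and
$$\boldsymbol\Phi_t=\mathbf u_t-\widetilde{\mathbb E}[\mathrm{ReLU}(\boldsymbol\xi^\top\mathbf u_t)\boldsymbol\xi]+\widetilde{\mathbb E}\big[\mathbb 1[\xi_1=1,\boldsymbol\xi^\top\mathbf u_t>0]\boldsymbol\xi\big]+\frac{\mathbb E[R_3\mid\text{past}]}h\,\mathbf e_1.$$
In the region (4), Lemma B.1 and Cauchy–Schwarz yield
$$\|\boldsymbol\Phi_t\|_2\le5,\qquad-o(1)\le\Phi_{t,1}\le G(\mathbf u_t)+1-u_t+\omega+o(1).\tag{9}$$

Set $\mathbf M_t=\mathbf 0$ whenever (4) fails at time $t$. Then $\|\mathbf M_t\|_2=O(\kappa^2)$, because $\mu^2k\le1$. Jensen's inequality over the batch and Lemma B.1 give
$$\mathbb E[\|\mathbf M_t\|_2^2\mid\text{past}]=O\big((\eta\kappa^2\mu^2)^2k/m\big)=O(\tau\kappa^2).$$

**Random events.** Define
$$\mathbf Z_t=s\sum_{i<t}(1-\tau)^{t-1-i}\mathbf g_i,\qquad\mathbf V_t=\sum_{i<t}(1-\tau)^{t-1-i}\mathbf M_i.$$
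The coordinates of $\mathbf Z_t$ are i.i.d. centered Gaussians with variance at most $\theta/\mu^2\le10^4/k$. If $t\le T$ and $\tau t>1/4$, then $\theta\ge\theta_k/4$ by hypothesis. In that case the variance is at least $(1-e^{-1/2})\theta/(2\mu^2)\ge475/k$.

By Gaussian concentration, Lemma B.2 and a union bound, the following hold with probability $1-o(1)$ in all 500 blocks, for all $t\le T$ and all intervals $I$ of steps:
$$\Big|\sum_{i\in I}\zeta_i\Big|,\ \Big|\sum_{i\in I}\zeta'_i\Big|\le sL\sqrt{|I|},\qquad\|\mathbf V_t\|_2\le\frac1L,\tag{10}$$
$$|Z_{t,1}|\le\frac{100}L,\qquad\|\mathbf Z_t\|_2\le110,\qquad\|\mathbf Z_t\|_2\ge19\ \text{ if }\tau t>\tfrac14.\tag{11}$$

We need one more event, which activates $\mathbf v_2$ early. Put $t_0=\lceil s^2/h^2\rceil$, $\varrho=s\sqrt{t_0}$ and $W_t=\sum_{i<t}\zeta_i'$, extending the noise beyond time $T$ if necessary. Then
$$h(t_0-1)\le\varrho\le2\sqrt\theta,\qquad h\varrho\ge s^2,\qquad ht_0=o(1),\qquad s_0=o(\varrho).$$
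The event is
$$W_{t_0}\ge\varrho,\qquad W_t-W_{t_0}\ge-0.2h(t-t_0)-\varrho/2\quad\text{for all }t\ge t_0.\tag{12}$$

The increments of $W$ have variance in $[s^2,2s^2]$, so the first condition has probability at least $0.15$. The second is independent of the first. By the maximal inequality for the exponential martingale, it fails with probability at most $\exp(-0.1h\varrho/s^2)\le e^{-0.1}$. Thus (12) has probability at least $0.014$.

The blocks have independent noise, so some block satisfies (12) with probability at least $1-0.986^{500}>0.999$. Fix such a block, and assume Lemma B.1, (10) and (11).

**A comparison rule.** Let $D_t$ be a fixed linear combination of the six weights $h_j^\pm$, with coefficients in $[-1,1]$, plus one of $\pm\zeta_t,\pm\zeta'_t$. Let $\overline D$ be $0.9$ times the sum of the positive coefficients plus $1.1$ times the sum of the negative ones. We have
$$sL\sqrt{|I|}\le\frac PLh|I|+\frac{L^3\theta}{4P}.$$
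Hence Lemma B.1(c), (6) and (10) imply
$$\sum_{t\in I}D_t\ge(\overline D-P/L)h|I|-o(P).\tag{13}$$
Suppose that $\overline D\ge P/L$, and that $X_{i+1}\ge\min\{X_i,x\}+D_i$ for $t'\le i<t$. Unrolling this Lindley-type recursion and using (13) gives
$$X_t\ge\min\Big\{X_{t'}+\sum_{i=t'}^{t-1}D_i,\ x-o(P)\Big\}.\tag{14}$$

**Induction.** The origin satisfies (4). Assume that (4) holds at all times before a given time. The six steps below establish it up to and including that time.

*Step 1: upper bounds on $z$.* Apply (14) from time zero with $X=1-z$, $x=-P/2$ and
$$D=\tfrac P2h_2^+-P'(h_3^++h_3^-)-\zeta'.$$
If $z>0$, the required recursion follows from $(1-\beta h_2^+)X\ge\min\{X,x\}+\frac P2h_2^+$. If $z\le0$, it follows from $X-\beta R_2\ge1/2$. Since $\overline D=(0.45-o(1))P$, we get $z_t\le1+P$.

Direct summation of (5) also gives $z_t\le(1.21+o(1))ht+o(1)$. Therefore $z_t\le1/2$ for $t\le t_1:=\lfloor1/(3h)\rfloor$. Note that $t_0<t_1$.

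*Step 2: upper bound on $p$.* We have $p-R_1\le\max\{p,20\Delta\}-20\Delta h_1^-$. Apply (14) with $X=-p$, $x=-20\Delta$ and
$$D=20\Delta h_1^--10\Delta h_2^+-\Delta h_2^--P(h_3^++h_3^-)-\zeta.$$
Here $\overline D\ge5\Delta$, so $p_t\le20\Delta+o(P)\le21\Delta$.

*Step 3: lower bounds for $t\le t_0$.* All gradients vanish at time zero. By (7) and Lemma B.1(c), the sum of $R_1$ over the steps before $t$ is at most $21\Delta(2.2\varrho+2s_0)=o(\varrho)$. Step 1 gives $R_2\ge0$ during these steps. By (5), (6) and (10),
$$z_t\ge W_t-o(\varrho)\ge-o(P),\qquad p_t\ge-L\varrho-o(\varrho)=-o(P).$$

*Step 4: lower bound on $z$ for $t\ge t_0$.* Step 3 and (12) give $z_{t_0}\ge(1-o(1))\varrho$. While $z>0$, we have $z+\beta R_2\ge\min\{z,1/2\}+h_2^+/2$. So (14) applies from time $t_0$ with $X=z$, $x=1/2$ and
$$D=\tfrac12h_2^+-210\Delta^2(h_1^++h_1^-)+\zeta'.$$
Lemma B.1(c) and (12) give $\sum_{i=t_0}^{t-1}D_i\ge0.2h(t-t_0)-\varrho/2-s_0$. Hence $z$ remains positive, and
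$$z_t\ge\min\{\varrho/4+0.2h(t-t_0),\ 0.4\}.$$
In particular, $z_t\ge0.06$ for $t\ge t_1$.

*Step 5: lower bound on $p$ for $t\ge t_0$.* Between times $t_0$ and $t_1$ we have $0<z\le1/2$, so $R_2\ge h_2^+/2$. Also $p-R_1\ge\min\{p,\Delta\}-\Delta(h_1^++h_1^-)$. Apply (13) and (14) with $X=p$, $x=\Delta$ and
$$D=5\Delta h_2^+-\Delta(h_1^++h_1^-)+\zeta,\qquad\overline D=2.3\Delta.$$
This gives $p_t\ge\min\{2\Delta h(t-t_0),\Delta\}-o(P)$ on $[t_0,t_1]$. In particular, $p_{t_1}\ge\Delta/2$.

From time $t_1$ on, as long as $p\ge0$, we have $q\ge-\omega/100+0.06\omega>0$. Since $q\le0.98$, it follows that $R_3\ge h_3^+/50$. Apply (14) from time $t_1$ with $X=p$, $x=P/100$ and
$$D=\tfrac P{50}h_3^+-\tfrac P{100}h_1^--10\Delta Ph_2^++\zeta,\qquad\overline D=(0.007-o(1))P.$$
We obtain $p_t\ge P/100-o(P)>0$, so the condition $p\ge0$ persists.

*Step 6: bounds on $\mathbf u$.* By (8), $\mathbf u_t=\mathbf Y_t+\mathbf Z_t+\mathbf V_t$, where $\mathbf Y_0=\mathbf 0$ and $\mathbf Y_{i+1}=(1-\tau)\mathbf Y_i+\tau\boldsymbol\Phi_i$. From (9)–(11),
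$$\|\mathbf Y_t\|_2\le5,\qquad\|\mathbf u_t\|_2\le120,\qquad u_t=Y_{t,1}+o(1)\ge-o(1).$$
It remains to bound $Y_{t,1}$ from above. Let $i<t$. If $\tau i\le1/4$, then (9) gives $Y_{i+1,1}\le2.1\tau(i+1)\le0.6$.

If $\tau i>1/4$, then $\|\mathbf u_i\|_2\ge13$ by (11). The symmetric variable $U=\sum_{j\ge2}\xi_j\langle\mathbf u_i,\mathbf e_j\rangle$, with $\boldsymbol\xi$ uniform, then has $\mathbb EU^2\ge4$ and $\mathbb EU^4\le3(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(U\le-1)\ge3/32$. Since $u_i\le1$, we get $G(\mathbf u_i)\le29/32$. By (9),
$$Y_{i+1,1}\le(1-2\tau)Y_{i,1}+\tau\big(\tfrac{61}{32}+2\omega\big).$$
The two cases give $Y_{t,1}\le0.96$, and so $u_t\le0.97$. This completes the induction. $\square$

### C.2 Large Noise

**Lemma C.2.** *Suppose that $\theta>\theta_{k_-}$.*

*(a) With probability $1-o(1)$, at every time $t\le T$ some probe coordinate misses its target by at least $\Delta_0/2$.*

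*(b) In a one-pass run without clipping, every probe coordinate $w_t$ satisfies $\mathbb Ew_t\le0.6\Delta_0$ for all $t\le T$.*

**Proof.** Since $k_-<2L^4$, we have $\theta\ge2500\Delta_0^2$.

(a) Condition on batches that satisfy Lemma B.1(c). The probe coordinates are then independent. Fix one, and let $\bar h_t$ be the total weight of its two atoms at step $t$. Its error $e_t=w_t-\Delta_0$ obeys
$$e_{t+1}=(1-\chi_t)e_t+sg_t,$$
where $\chi_t\in[0,\bar h_t]$ depends on $e_t$. This holds with or without clipping.

The law of $|x+sg_t|$ is stochastically increasing in $|x|$. By induction, $|e_t|$ stochastically dominates $|F_t|$, where $F_0=-\Delta_0$ and $F_{t+1}=(1-\bar h_t)F_t+sg_t$.

Over any interval of length at most $1/(10h)$, Lemma B.1(c) gives $\prod(1-\bar h_i)\ge3/4$. If $ht\le1/10$, the Gaussian $F_t$ therefore has $|\mathbb EF_t|\ge3\Delta_0/4$. If $ht>1/10$, then
$$\operatorname{Var}F_t\ge\frac9{16}\cdot\frac{s^2}{10h}\ge100\Delta_0^2.\tag{15}$$
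In both cases $\mathbb P(|e_t|\ge\Delta_0/2)\ge1/2$. The probability that all probes are accurate at some time is at most $(T+1)2^{-20L}=o(1)$.

(b) Now let $\chi_t$ be the weight of the positive atom if $w_t>0$, and the weight of the negative atom otherwise. Then
$$w_{t+1}=(1-\chi_t)w_t+\chi_t\Delta_0\mathbb 1[w_t>0]+sg_t.$$
The two weights have the same law and each batch is fresh. Thus the $\chi_t$ are i.i.d. with mean $h$, and they are independent of the noise sequence.

Let $F'_0=0$ and $F'_{t+1}=(1-\chi_t)F'_t+sg_t$. By induction, $w_t\le F'_t+\Delta_0$. Given the sequence $(\chi_t)$, the variable $F'_t$ is a centered Gaussian. This sequence satisfies Lemma B.1(c) with probability $1-o(1)$, in which case the bound (15) applies to $F'_t$. Hence $\mathbb P(w_t>0)\le0.6$ whenever $ht>1/10$. Finally,
$$\mathbb Ew_{t+1}=(1-h)\mathbb Ew_t+h\Delta_0\mathbb P(w_t>0).$$
This gives $\mathbb Ew_t\le(0.1+h)\Delta_0$ for $t\le1/(10h)+1$, and it preserves the bound $0.6\Delta_0$ afterwards. $\square$

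### C.3 Proof of Theorem 4.1

First suppose that $\theta\le\theta_{k_-}$. Let $k$ be the largest block size with $\theta\le\theta_k$. If $k<k_+$, then $\theta>\theta_{2k}=\theta_k/4$. If $k=k_+$, we use the calibration $s\ge\eta\sqrt T/(N\varepsilon)$ to get
$$\tau T\le\mu^2\theta(N\varepsilon)^2\Big(\frac h\eta\Big)^2\le\frac{10^4\rho^2(N\varepsilon)^2}{k_+^3}\,\kappa^4=10^4\kappa^4\le\frac14.$$
In either case Lemma C.1 applies. With probability at least $0.995$, every convex combination of the iterates then misses the target by at least $\Delta/2$ along some $\mathbf a$. By (3), all three parts hold.

Now suppose that $\theta>\theta_{k_-}$. Part 1 follows from Lemma C.2(a) and (3). Lemma C.2(b) shows that $\mathbb E\overline{\mathbf w}$ misses a probe target by at least $0.4\Delta_0$. Part 3 then follows from Jensen's inequality, applied to the quadratic lower bound in (1), and the computation in (3).

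Finally, $\theta=4m^2L^4\eta(f\gamma/b)^2$ and $\theta_{k_-}\ge2500\rho/L^8$. For small enough $c$, the hypothesis of part 2 forces $\theta\le\theta_{k_-}$, which is the first case. $\square$

### C.4 Proof of Corollary 4.2

Apply Theorem 4.1 and Theorem 5.2(1) in a subspace of dimension $d'$. For part 1 take $d'=\lfloor(N\varepsilon)^{2/3}\rfloor$, and for part 2 take $d'=\lfloor(N\varepsilon)^{2/(2r+1)}\rfloor$. The hypotheses of both theorems hold for large $N$. The resulting risks are $\widetilde\Omega(d'^{3/2}/(N\varepsilon))$ and $\widetilde O(\sqrt{d'}/(N\varepsilon))$, which are the stated rates.

In part 2, $\rho\le d'^{\,1-r}$. Lemma A.1 gives $\lambda_i\le i^{-r}$ for $2m<i\le d'$. Also $\lambda_i\le1\le(2m)^ri^{-r}$ for $i\le2m$, and $\lambda_i=0$ for $i>d'$. $\square$

## D Proofs of the Upper Bounds

### D.1 Privacy Guarantee

The sum of clipped directions has sensitivity $2\gamma$. By the Gaussian mechanism and composition [4], the iterates satisfy zero-concentrated DP with parameter $\phi=2T/f^2=\varepsilon^2/(8\log(1/\delta))$. This implies $(\phi+2\sqrt{\phi\log(1/\delta)},\delta)$-DP [4], and the first parameter is at most $\varepsilon$. This proves Theorem 5.1. $\square$

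### D.2 Utility Guarantee

We return to unscaled iterates. Each step adds Gaussian noise with standard deviation $s=\eta\gamma\sqrt T/n$ per coordinate. In parts 1 and 2 of Theorem 5.2, $1\le s^2n\sqrt d\le2$. In part 3, $s=1/n$.

**Descent.** Write $\mathbf e=\mathbf w-\mathbf w_*$. For either algorithm, the direction of example $i$ is $r_i\mathbf x_i$, where $r_i\,\mathbf e^\top\mathbf x_i\ge0$ and $|r_i|\le|\mathbf e^\top\mathbf x_i|$. Clipping replaces $r_i$ by a number $\bar r_i$ of the same sign with $\min\{|r_i|,\gamma\}\le|\bar r_i|\le|r_i|$. Define
$$\Psi(\mathbf w)=\frac1N\sum_i\bar r_i\,\mathbf e^\top\mathbf x_i.$$
All its terms are nonnegative. The averaged clipped direction has squared norm at most $\min\{\Psi,\gamma^2\}$, so
$$\mathbb E\|\mathbf e_{t+1}\|_2^2\le\mathbb E\|\mathbf e_t\|_2^2-2\eta\,\mathbb E\Psi(\mathbf w_t)+\eta^2\,\mathbb E\min\{\Psi(\mathbf w_t),\gamma^2\}+ds^2.$$

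Sum over $t=0,\dots,T$, running one extra step for the analysis. In parts 1 and 2 this gives $\mathbb E\Psi(\widehat{\mathbf w})\le1/T+2ds^2$. In part 3 it gives $\mathbb E\Psi(\widehat{\mathbf w})\le7/(2\eta T)$. Both bounds are at most $5\gamma\sqrt d/n$. By Markov's inequality, with probability at least $0.95$,
$$\Psi(\widehat{\mathbf w})\le100\gamma\sqrt d/n.\tag{16}$$

**Small-ball estimates.** Let $\mathbf e=\widehat{\mathbf w}-\mathbf w_*$, $R=\|\mathbf e\|_{\mathbf H}$ and $p_0=1/(2\alpha)$. By (1) it suffices to bound $R^2$, and we may assume $R>0$. The Paley–Zygmund inequality gives
$$\mathbb P_{\mathbf x}(|\mathbf e^\top\mathbf x|\ge R/2)\ge p_0.$$
Boolean combinations of four halfspaces have VC dimension $O(d)$. Since $N\ge C_0\alpha^2d$, with probability at least $0.99$ every such set has empirical mass within $p_0/8$ of its probability [21].

**Part 1.** If $|\mathbf e^\top\mathbf x|\ge R/2$, then one of $\pm\mathbf x$ has a residual of magnitude at least $R/4$. The set of points with such a residual therefore has probability at least $p_0/2$, and it is a Boolean combination of four halfspaces. Hence
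$$\Psi(\widehat{\mathbf w})\gtrsim R\min\{R,1\}/\alpha.$$
Together with (16) and $\alpha\sqrt d/n\le1$, this gives $R^2\lesssim\alpha\sqrt d/n$.

**Parts 2 and 3.** Let
$$A=\{\mathbf x\ne\mathbf 0:|\widehat{\mathbf w}^\top\mathbf x|\le p_0s\|\mathbf x\|_2/100\}.$$
Condition on the output index and on everything before the last noise added to $\widehat{\mathbf w}$. Then $\widehat{\mathbf w}^\top\mathbf x$ is Gaussian with standard deviation $s\|\mathbf x\|_2$. Thus $\mathbb E\,\mathbb P_{\mathbf x}(A)\le p_0/100$, and $\mathbb P_{\mathbf x}(A)\le p_0/2$ with probability at least $0.98$.

Put $\vartheta=p_0sR/400\le R/4$. Suppose that $\mathbf x\notin A$ and $|\mathbf e^\top\mathbf x|\ge R/2$. Then either $|\widehat{\mathbf w}^\top\mathbf x|\ge R/4$, or $\|\mathbf x\|_2\ge|\mathbf w_*^\top\mathbf x|\ge R/4$. In both cases $|\widehat{\mathbf w}^\top\mathbf x|\ge\vartheta$. By symmetry, the set
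$$\{\mathbf x:|\mathbf e^\top\mathbf x|\ge R/2,\ \widehat{\mathbf w}^\top\mathbf x\ge\vartheta\}$$
has probability at least $p_0/4$, and hence empirical mass at least $p_0/8$. Examples in this set are active. Their residual is $\mathbf e^\top\mathbf x$ or $\widehat{\mathbf w}^\top\mathbf x$, so it has magnitude at least $\vartheta$. Therefore
$$\Psi(\widehat{\mathbf w})\ge\frac{p_0R}{16}\min\{\vartheta,\gamma\}.\tag{17}$$

If $\vartheta\ge\gamma$, then (16) and (17) give $R^2\lesssim\alpha^2d/n^2$, which implies both claimed bounds. Suppose instead that $\vartheta<\gamma$. In part 2, (16) and (17) give
$$R^2\lesssim\frac{\alpha^2\sqrt d}{ns}\le\alpha^2\Big(\frac{d^{3/2}}n\Big)^{1/2}.$$
In part 3, the inequality $\vartheta<\gamma$ itself gives $R\lesssim\alpha\gamma/s=\alpha/n$.

The total failure probability is at most $0.08$. This proves Theorem 5.2. $\square$
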